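# On the Price of Random Arrivals in Competitive Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ customers likes a hidden set of books out of $m$, drawn from an unknown distribution, and we must find a liked book for everyone with few queries. Uitto and Wattenhofer compare online algorithms for this task to a quasi-offline algorithm that knows the distribution. In their model, every query goes to a random unsatisfied customer. We ask what is lost by not choosing that customer. For $n=m^\alpha$ with $2<\alpha<3$, the answer is a factor of 4. The optimal quasi-competitive ratio is $4-\Theta(1/\log^2 m)$ under random arrivals, and it is $1+o(1)$ if the algorithm chooses the customers. The lower bound holds against unlimited computation. Thus the factor 4, known as the NP-hardness threshold of Min Sum Set Cover, is also the information-theoretic threshold of the recommendation problem in this range.

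*Keywords:* Recommendation, Online learning, Min Sum Set Cover, Lower bounds

## 1. Introduction

One expects the cost of learning to fade in a large population. A small sample reveals what people like, and everyone else benefits. This reasoning assumes that the learner can study the sample before serving the others.

We examine this assumption in the bookstore problem of Uitto and Wattenhofer [19]. There are $n$ customers and $m$ books. In each round, a random unsatisfied customer enters the store, is recommended one book, and says whether she likes it. The goal is to find a liked book for every customer in few rounds. The benchmark is the *quasi-offline* algorithm, which knows the distribution of the preferences but not those of any individual. Its optimal strategy is to solve an instance of Min Sum Set Cover (**mssc**). For $m\in\mathcal O(n)$, the algorithm of [19] is within a factor $\mathcal O(\sqrt n\log^2 n)$ of this benchmark, and a factor $\Omega(\sqrt n)$ is necessary for $m=n$.

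Suppose now that the customers far outnumber the books. The store keeper would like to learn the complete preferences of a few customers and compute the best order of the books from them. The model seems to permit this, since computation is free and a customer may be kept for *follow-up* queries after she has liked a book. However, she returns no more often than anyone else, and all the others must be served in the meantime. We ask how much this costs.

**Definition 1 (Price of Random Arrivals).** *Let $\rho(n,m)$ be the infimum, over online algorithms, of the worst-case ratio between the expected online cost and the optimal quasi-offline cost. Let $\rho^*(n,m)$ be the same quantity for algorithms that choose the customer in every round. The price of random arrivals is $\rho/\rho^*$.*

Our main result is that $\rho$ tends to 4 throughout the range $m^2\ll n\ll m^3$, whereas $\rho^*$ tends to 1 once $n\gg m^2\log^2 m$. Choosing the customers gives this improvement only together with follow-ups. For $n=m^\alpha$ and $2<\alpha<3$, the limits of the optimal ratios are as follows.

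| | without follow-ups | with follow-ups |
|---|---|---|
| random arrivals | 4 | 4 |
| chosen customers | 4 | 1 |

We also determine the order of the next term, $\rho=4-\Theta(1/\log^2 m)$. Another way to read the result is through additive overheads. Four times the quasi-offline cost can be guaranteed with an overhead of $\mathcal O(m^2)$ for all $n$, but every constant factor below 4 requires an overhead of $\Omega(m^3)$.

For $n\ll m^2$, the ratio $\rho$ is unbounded. For $n\ge m^3$ we do not determine it, but we show that no polynomial number of customers brings it to $1+o(1)$.

## 2. Related Work

The closest work is [19], from which we take the model and the benchmark. Its analysis replaces the optimal **mssc** order by the greedy one, at a loss of a factor of 4. In our range of parameters this factor is the whole question, so we always compare to the optimum. The same authors later studied algorithms that know the preference matrix up to a permutation of its rows [18].

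Bar-Noy et al. showed that the greedy algorithm is a 4-approximation for **mssc** [7]. Feige, Lovász, and Tetali simplified the proof and showed that any smaller constant is NP-hard to achieve [9]. We borrow their charging argument and their idea of combining disjoint instances with inverse-square weights. Their hardness result does not apply to our model, where computation is free.

Online versions of **mssc** were studied by Streeter and Golovin [16], Fotakis et al. [12], and Gergatsouli and Tzamos [13]. There, adversarially chosen requests are served one after another. The factor 4 is achievable efficiently, up to a regret that grows with the number of requests [13, 16]. With full information and exponential time, the factor drops to 1 [12]. Gergatsouli and Tzamos ask whether their approximation factors could be necessary for information-theoretic reasons. Their model corresponds to chosen customers with follow-ups. We show that the factor 4 is necessary, for $n\ll m^3$, once either of these two powers is removed.

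Unconditional lower bounds are known for maximizing general submodular functions with value queries [15] and with bandit feedback [17]. Our instances must come from actual preference vectors, that is, from coverage functions. Abdi et al. [1] give an unconditional barrier of $1-1/e$ for coverage functions in the secretary model. That barrier comes from deciding before later items are seen, whereas our books are all available at all times. We instead hide a good cover behind a pairwise independent distribution, an idea familiar from constraint satisfaction [4, 11]. Our bound for larger $n$ plants a parity, as in lower bounds for learning conjunctions [10].

On the algorithmic side, we use importance weighting as in Auer et al. [3]. Lemma 6 is a variant of the logarithm-free bandit bounds of Audibert and Bubeck [2], with a direct proof for a horizon measured in successes. Reading the full preferences of a sample goes back to the committees of Awerbuch et al. [5] and the profiling of Babu et al. [6]; see also [13]. Learning the order from samples was considered by Kaplan et al. [14].

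## 3. Model

There are $n\ge2$ customers and a set $B$ of $m\ge2$ books. An adversary picks a distribution $D$ on the nonzero vectors of $\{0,1\}^B$. Each customer independently receives a hidden *preference vector* from $D$. The set $U$ of unsatisfied customers initially contains everyone. A round consists of three steps:

1. A uniformly random customer $u\in U$ arrives.
2. The algorithm picks a book and learns whether $u$ likes it.
3. If she does, the algorithm may remove her from $U$.

The *cost* is the expected number of rounds until $U$ is empty. An online algorithm knows $n$ and $m$ but not $D$, and it may use randomness and unlimited computation. This is the model of [19], without the restriction $m\in\mathcal O(n)$. With *chosen customers*, the algorithm selects $u$ in step 1. An algorithm uses *no follow-ups* if it always removes the customer in step 3.

For an order $\pi$ of the books, let $c_\pi(v)$ be the position of the first book liked by the preference vector $v$. We write
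$$\mathcal E(\pi)=\mathbb E_{v\sim D}[c_\pi(v)],\qquad \mathcal E=\min_\pi\mathcal E(\pi).$$
Given $D$, the customers carry no information about each other, so the optimal quasi-offline cost is $n\mathcal E$ [19, Section 4]. This holds whether or not the customers are chosen. In particular, $\rho\ge\rho^*\ge1$.

## 4. The Quasi-offline Algorithm

This section collects the facts about orders that we need later. First fix the preference vectors $v_1,\dots,v_n$, and take an order that minimizes $\sum_u c_\pi(v_u)$. Denote the minimum by $\mathrm{OPT}$ and its summands by $a_1\ge\dots\ge a_n$. For real $0\le z<n$, let $a(z)=a_{\lfloor z\rfloor+1}$. The following facts are immediate.

**Observation 2.** *At most $z$ customers like none of the first $a(z)$ books. Moreover, $\int_0^n a(z)\,dz=\mathrm{OPT}$ and $z\,a(z)\le\mathrm{OPT}$. If the vectors are drawn from $D$, then $\mathbb E[\mathrm{OPT}]\le n\mathcal E$.*

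Next, we show that a nearly optimal order can avoid being much worse than a given order on any customer.

**Lemma 3.** *For every order $\sigma$ and integer $K\ge2$, there is an order $\pi$ with $\mathcal E(\pi)\le\frac K{K-1}\mathcal E$ and $c_\pi(v)\le Kc_\sigma(v)$ for all $v$.*

*Proof.* Put the books of $\sigma$ at positions $K,2K,\dots$, and put an optimal order into the other positions. The $j$-th book of the optimal order gets position $j+\lfloor (j-1)/(K-1)\rfloor\le jK/(K-1)$. Deleting repetitions and empty positions only moves books forward. □

We use the rest of the section to construct a distribution on which every order is slow. Take $G$ disjoint *shelves* of $M=\lfloor m/G\rfloor$ books each, weights $w_1\ge\dots\ge w_G>0$ with sum 1, and an integer $q\ge2$. Under the distribution $D_0$, a customer belongs to shelf $i$ with probability $w_i$. She likes each book of her shelf independently with probability $1/q$, and she likes no other book.

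Since $D_0$ can produce the zero vector, it serves only as a tool in the analysis. We set $c_\pi(0)=\infty$ and define
$$F_J=\min_\pi\mathbb E_{v\sim D_0}\big[\min\{J,c_\pi(v)\}\big],$$
$$S(w)=\sum_j jw_j,\qquad \Phi(w)=\sum_j w_j\Big(2j-1+\sum_{i\le j}\ln\frac{w_i}{w_j}\Big).$$

**Lemma 4.** *If $q=G\ge2$, $M\ge G^2$, and $J=G^3$, then $F_J\ge(G-2)\big(\Phi(w)-4Ge^{-G/2}\big)$.*

*Proof.* Fix an order. For each shelf $i$ and each $0\le t<G^2$, consider the event that the first liked book is the $(t+1)$-th book of shelf $i$ in this order. Its probability is
$$d_{i,t}=\frac{w_i}G\Big(1-\frac1G\Big)^t\ge\frac{w_i}G\,e^{-t/(G-1)}.$$
These $J$ events are disjoint and correspond to distinct positions. List their probabilities by position as $d_1,\dots,d_J$. The expectation of $\min\{J,c_\pi\}$ is at least
$$\sum_{h=1}^J h\,d_h\ \ge\ \frac12\sum_{h,h'}\min\{d_h,d_{h'}\}\ \ge\ \frac{(G-1)^2}{2G}\sum_{i,j}\int_0^G\!\!\int_0^G\min\{w_ie^{-x},w_je^{-x'}\}\,dx\,dx'.$$
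The last step compares a sum on a grid of width $1/(G-1)$ to the integral of a non-increasing function. For $i\le j$, the integral over the whole positive quadrant equals
$$\int_0^{w_j}\ln\frac{w_i}\mu\,\ln\frac{w_j}\mu\,d\mu=w_j\Big(2+\ln\frac{w_i}{w_j}\Big).$$
Summed over all ordered pairs $(i,j)$, these integrals give $2\Phi(w)$.

The minimum is at most $\sqrt{w_iw_j}\,e^{-(x+x')/2}$, so the part of the quadrant outside $[0,G]^2$ contributes at most $8\sqrt{w_iw_j}\,e^{-G/2}$. Finally, $\sum_{i,j}\sqrt{w_iw_j}\le G$ and $(G-1)^2/G\ge G-2$. □

Weights proportional to $1/j^2$ already give $\Phi/S\to4$. Tapering them at both ends gives the right rate of convergence. A similar correction appears in the finite version of Carleman's inequality [8].

**Lemma 5.** *For every sufficiently large $G$, there are rational weights with $\Phi(w)\ge\big(4-\mathcal O(1/\log^2G)\big)S(w)$.*

*Proof.* Both sides are homogeneous and continuous in $w$, so we may ignore normalization and rationality. Let
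$$L=\ln G,\qquad\psi(x)=(x+1)^2(L+1-x)^2,\qquad\varphi=\ln\psi,\qquad w_j=\psi(\ln j)/j^2.$$
Since $|\varphi'|<2$ on $[0,L]$, the weights decrease.

Let $0\le\tau\le x\le L$. Apply $\ln(1+t)\ge t-t^2/(1+t)$ with $t=-\tau/(x+1)$ and with $t=\tau/(L+1-x)$. In both cases $1/(1+t)\le1+\tau$, and we obtain
$$\varphi(x-\tau)-\varphi(x)\ge-\tau\varphi'(x)-2\tau^2(1+\tau)\frac{(L+2)^2}{\psi(x)}.$$
Now take $x=\ln j$ and $\tau_i=\ln(j/i)$, so that $\ln(w_i/w_j)=2\tau_i+\varphi(x-\tau_i)-\varphi(x)$. Stirling's formula gives $\sum_{i\le j}\tau_i=j-\mathcal O(\ln 2j)$. Also,
$$\sum_{i\le j}\tau_i^2(1+\tau_i)\le j\int_0^1\big(\ln^2(1/t)+\ln^3(1/t)\big)\,dt=8j.$$
Hence the $j$-th summand of $\Phi(w)$ is at least
$$4jw_j-\frac{\psi'(\ln j)}j-\mathcal O(w_j\ln 2j)-\frac{16(L+2)^2}j.$$

Each of the three error terms sums to $\mathcal O(L^3)$ over $j\le G$. For the first, the function $\psi'(\ln t)/t$ has size $\mathcal O(L^3)$, derivative $\mathcal O(L^3/t^2)$, and integral $\psi(L)-\psi(0)=0$ over $[1,G]$. For the second, use $w_j\le(L+1)^2(1+\ln j)^2/j^2$. The third is a harmonic sum. On the other hand, the indices $G^{1/3}\le j\le G^{2/3}$ show that $S(w)\in\Omega(L^5)$. □

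## 5. Online Algorithms

We first give an algorithm for random arrivals and bound its cost. Then we prove the matching lower bound, and finally we turn to chosen customers.

### 5.1. Customers Arrive at Random

Our algorithm works in phases. Within a phase, every book holds an amount of credit that determines how often it is recommended. Whenever a customer is satisfied, every book gives up part of its credit to the book that she liked. The algorithm uses no follow-ups and ignores the identities of the customers.

**Algorithm 1** Recommend

1. While $U\neq\emptyset$, set $y\leftarrow|U|$ and run Phase$(s)$ with $s=\lceil\min\{y/4,\ m^{1/3}y^{2/3}\}\rceil$.

**Algorithm 2** Phase$(s)$

1. Set $\eta\leftarrow\sqrt{m/s}$, and set $x_b\leftarrow\eta/m$ for all $b\in B$.
2. Repeat $s$ times:
   - Set $x'_b\leftarrow x_b/(1+x_b)$ for all $b$, and $\Delta\leftarrow\sum_b(x_b-x'_b)$.
   - Set $g_b\leftarrow x'_b(x'_b+\Delta)/\Delta$ for all $b$, and $\Gamma\leftarrow\sum_bg_b$.
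   - In each round, recommend book $b$ with probability $g_b/\Gamma$, until a customer likes the recommended book. Remove her, and call this book the *winner*.
   - Set $x_b\leftarrow x'_b+\Delta$ for the winner, and $x_b\leftarrow x'_b$ for all other books.

**Lemma 6.** *Fix the preference vectors and the history before a phase. Let $B'\subseteq B$ and $\beta>0$ be such that, in every round of the phase, at least a $\beta$-fraction of $U$ likes some book of $B'$. Then the expected length of the phase is at most $(\sqrt s+\sqrt m)^2|B'|/\beta$.*

*Proof.* The credits stay positive, and their sum stays $\eta$. Since $x_b-x'_b=x_bx'_b\ge(x'_b)^2$, we always have
$$\Gamma=\frac1\Delta\sum_b(x'_b)^2+\sum_bx'_b\le1+\eta.$$
In each repetition, $1/x_b$ increases by 1. If $b$ wins, it then decreases by $1/x'_b-1/(x'_b+\Delta)=1/g_b$. It starts at $m/\eta$ and remains positive. Therefore, in every execution and for every book $b$,
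$$\sum_{\text{wins of }b}\frac\Gamma{g_b}\le(1+\eta)\Big(s+\frac m\eta\Big)=(\sqrt s+\sqrt m)^2.$$
Let $f_t(b)$ be the fraction of $U$ that likes $b$ in round $t$. Given the past, $b$ wins this round with probability $f_t(b)g_b/\Gamma$. Thus the left side has expectation $\mathbb E[\sum_tf_t(b)]$, where $t$ ranges over the rounds of the phase. Now sum over $b\in B'$ and use $\sum_{b\in B'}f_t(b)\ge\beta$. □

### 5.2. The Cost

When $y$ customers remain, the analysis of [9] considers a prefix of the optimal order that misses at most $y/2$ customers. We use a slightly longer prefix. The resulting gain pays for the learning error of all but the last phases.

**Theorem 7.** *For all $n$, $m$, and $D$, the cost of Algorithm 1 is at most*
$$\Big(4-\frac1{4\ln^2n}\Big)n\mathcal E+\mathcal O\Big(m\cdot\min\big\{m,\sqrt{n\mathcal E}\big\}\Big).$$

*Proof.* We fix the preference vectors and prove the bound with $\mathrm{OPT}$ in place of $n\mathcal E$. The theorem then follows from Observation 2 and Jensen's inequality. Note that the values of $y$ and $s$ in the successive phases are deterministic. Let $C\ge1000$ be a sufficiently large constant.

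First consider a phase with $y>Cm$, and let $\varepsilon=(m/y)^{1/3}$. Then $\varepsilon y\le s\le2\varepsilon y$, and hence $(\sqrt s+\sqrt m)^2\le(1+\varepsilon)^2s$. For $t\in[y-s,y]$, define
$$\delta(t)=\frac1{2\ln(t/m)},\qquad z(t)=\frac t2\big(1-\delta(t)\big).$$
Throughout the phase, $|U|\ge(1-2\varepsilon)y$. By Observation 2, the fraction of $U$ that likes one of the first $a(z(t))$ books is at least
$$1-\frac{1-\delta(t)}{2(1-2\varepsilon)}\ge\frac{(1+\delta(t))(1-4\varepsilon)}2.$$
We apply Lemma 6 for each $t$ and average over $t$. The expected length of the phase is at most
$$\frac{(1+\varepsilon)^2}{1-4\varepsilon}\int_{y-s}^y\frac{2a(z(t))}{1+\delta(t)}\,dt.$$
Differentiation gives $2z'=1-\delta+2\delta^2$, so $2z'(1+\delta)\ge1+\delta^2$. Since $\delta(t)\ge\delta(y)$, the bound is at most
$$\frac{4(1+\varepsilon)^2}{(1-4\varepsilon)(1+\delta(y)^2)}\int_{z(y-s)}^{z(y)}a(z)\,dz.$$
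We have $\varepsilon=e^{-1/(6\delta(y))}$. For large $C$, the factor in front is therefore at most $4-\delta(y)^2\le4-1/(4\ln^2n)$. The intervals of integration of different phases have disjoint interiors. Together, these phases cost at most $(4-1/(4\ln^2n))\,\mathrm{OPT}$.

Now consider a phase with $y\le Cm$. Here $(\sqrt s+\sqrt m)^2\in\mathcal O(m)$, and $|U|\ge y-s+1>3y/4$ in every round. We can apply Lemma 6 to the first $a(y/2)\le2\,\mathrm{OPT}/y$ books with $\beta=1/3$. We can also apply it with $\beta=1$ to a set that contains one liked book for each of the $y$ customers. So the phase costs $\mathcal O(m\min\{y,\mathrm{OPT}/y\})$. In these phases $s\ge C^{-1/3}y$, so $y$ decreases geometrically, and their total cost is $\mathcal O(m\min\{m,\sqrt{\mathrm{OPT}}\})$. □

For $m\in\mathcal O(n)$, the theorem also removes the factor $\log^2n$ from the ratio in [19].

A bounded ratio does require $n\in\Omega(m^2)$, as the lower bound instance of [19] shows. Let $n\le m^2/16$ and hide $k=\lfloor\sqrt n\rfloor$ books at random. Each hidden book is the only liked book of a customer with probability $1/n$, and all other customers like one fixed book. Then $\mathcal E\le2$. With probability at least $1/e$, a hidden book is liked by exactly one customer. She needs at least $(m-k)/2$ queries in expectation, even if the other hidden books are known. Hence $\rho\in\Omega(m/\sqrt n)$.

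### 5.3. A Matching Lower Bound

We now plant a small cover in every shelf of $D_0$. Let $Q$ be a distribution on the *nonzero* vectors of $\{0,1\}^k$, where $k\le M$, such that any $r-1$ coordinates are independent with mean $1/q$. Let $\theta=(\theta_1,\dots,\theta_G)$, where $\theta_i$ is a list of $k$ distinct books of shelf $i$.

The distribution $D_\theta$ differs from $D_0$ in one respect. The preferences of a customer of shelf $i$ on $\theta_i$ are drawn from $Q$, independently of her other preferences. This is a legal input, and an order that starts with $\theta_1,\theta_2,\dots,\theta_G$ shows that
$$\mathcal E\le k\,S(w).\tag{1}$$
An algorithm can notice the change only by asking a single customer about $r$ planted books. The next lemma shows that this rarely happens in time.

**Lemma 8.** *Let $q\le J\le m$ be an integer. Consider an online algorithm that has random arrivals, or that chooses the customers but uses no follow-ups. For some $\theta$, its cost on $D_\theta$ is at least*
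$$n\Big(F_J-Je^{-J/4}-Jn\,(2Jk/M)^r\Big).$$

*Proof.* We also run the algorithm on $D_0$, extending it arbitrarily to histories that no legal input produces. We first specify which part of a run is *observed*.

For random arrivals, give each customer an independent Poisson clock of rate 1, and let her arrive whenever it rings while she is in $U$. This generates the arrivals of the model. We observe the run up to time $2J$.

For chosen customers without follow-ups, we may assume that no query is repeated. On $D_0$, we discard a customer who has rejected all books. The run is then finite, and we observe all of it.

Let $X_u$ be the number of observed queries to customer $u$, truncated at $J$, and let $X=\sum_uX_u$. Then $X\le nJ$, and $X$ is at most the total number of rounds. Let $T_u$ be the number of distinct books of her own shelf that are offered to $u$ in the observed part. We claim that on $D_0$,
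$$\mathbb E[X_u]\ge F_J-Je^{-J/4}\qquad\text{and}\qquad\mathbb E\binom{T_u}r\le(2J)^r.\tag{2}$$

For the first bound, fix the clocks, the coins of the algorithm, and the preferences of all other customers. As long as $u$ rejects, the books offered to her follow a fixed sequence that is independent of her preferences. She cannot be removed during this time, except by rejecting all $m\ge J$ books. If the observed part of the sequence has length at least $J$, the conditional expectation of $X_u$ is thus at least $F_J$. For chosen customers, the length is $m$. For random arrivals, it is Poisson with mean $2J$, and so it is below $J$ with probability at most $e^{-J/4}$. Since $F_J\le J$, the first bound follows.

For the second bound under random arrivals, $T_u$ is at most the same Poisson variable, whose $r$-th binomial moment is $(2J)^r/r!$. Without follow-ups, $T_u$ is dominated by a geometric variable with mean $q$, whose $r$-th binomial moment is at most $q^r$. This proves (2).

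Call an observed transcript *clean* if no customer of any shelf $i$ is asked about $r$ distinct books of $\theta_i$. Condition on $\theta$, the clocks, the coins, and the shelves of the customers. The probability of a possible transcript is the product, over the customers, of the probability that the preference vector agrees with the recorded answers. For a clean transcript, each factor is the same under $D_\theta$ and $D_0$. Therefore,
$$\mathbb E_{D_\theta}[X]\ge\mathbb E_{D_0}[X]-nJ\cdot\mathbb P_{D_0}(\text{not clean}).$$

Now choose $\theta$ uniformly at random. The run on $D_0$ is independent of $\theta$, and $r$ given books of shelf $i$ all lie in $\theta_i$ with probability at most $(k/M)^r$. By (2) and a union bound, the transcript fails to be clean with probability at most $n(2Jk/M)^r$. The claimed bound thus holds on average over $\theta$. □

For the factor 4, the planted cover must waste almost nothing, which means $k\approx q$. This is compatible with pairwise independence, because all the overlap can be placed on a few customers who like the entire cover.

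**Theorem 9.** *For $n\le m^3/2$,*
$$\rho(n,m)\ge4-\mathcal O\Big(\frac1{\log^2(m^3/n)}\Big).$$
*The same bound holds for chosen customers without follow-ups.*

*Proof.* Let $G=\lfloor(m^3/n)^{1/18}\rfloor$. We may assume that $G$ is large, as the claim is trivial otherwise. Take the weights of Lemma 5, and set $q=G$, $k=G+1$, $J=G^3$, and $r=3$. Since $m\ge G^6$, we have $M\ge G^5$ and $M\ge m/(2G)$.

Let $Q$ return the all-ones vector with probability $1/q^2$, and a uniformly random unit vector otherwise. Two given coordinates are both 1 with probability $1/q^2$. A single coordinate is 1 with probability
$$\frac1{q^2}+\frac{1-1/q^2}{q+1}=\frac1q.$$
Hence the coordinates are pairwise independent, and Lemma 8 applies. Its error terms are $Je^{-J/4}\in\mathcal O(1)$ and $Jn(2Jk/M)^3\in\mathcal O(nG^{18}/m^3)\subseteq\mathcal O(1)$. By Lemmas 4 and 5, the cost per customer on some $D_\theta$ is at least
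$$(G-2)\big(4-\mathcal O(1/\log^2G)\big)S(w)-\mathcal O(1).$$
By (1), we have $\mathcal E\le(G+1)S(w)$. As $S(w)\ge1$, the ratio is at least $4-\mathcal O(1/\log^2G)$. □

Taking $n=\lfloor\gamma m^3\rfloor$ for a small constant $\gamma$ shows that any constant factor below 4 needs an additive overhead of $\Omega(m^3)$. A different choice of $Q$ gives a weaker bound for every polynomial number of customers.

**Theorem 10.** *Fix an integer $r\ge2$. If $m\to\infty$ and $n\in o(m^r)$, then $\rho(n,m)\ge1/(1-2^{-r})-o(1)$.*

*Proof.* Use one shelf, $q=2$, and $k=r$, and let $Q$ be uniform on the vectors with an odd number of ones. Any $r-1$ coordinates are independent and uniform. Offering the planted books first gives $\mathcal E\le\sum_{t<r}2^{-t}=2-2^{1-r}$, whereas $F_J=2-2^{1-J}$. Apply Lemma 8 with $J\to\infty$ slowly enough that $nJ^{r+1}/m^r\to0$. □

### 5.4. Customers Are Chosen

An algorithm that chooses the customers can finish learning before it serves most of them. It improves its order in stages, and it samples each customer in proportion to what she costs under the current order.

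**Theorem 11.** *If $n\ge32m^2\ln^2m$, then $\rho^*(n,m)\le1+\mathcal O\big((m^2\ln^2m/n)^{1/5}\big)$.*

*Proof.* Let $K=\lfloor(n/(m^2\ln^2m))^{1/5}\rfloor\ge2$ and $h=\lceil K^4m\ln m\rceil$. Assume for now an unlimited supply of fresh customers.

A stage starts with an order $\sigma$ and serves fresh customers one at a time according to $\sigma$. When a customer first likes the book at position $c$, we *sample* her with probability $c/m$ and remove her otherwise. A sampled customer is asked about all remaining books and is then removed by repeating a liked book. This takes at most $m$ more queries.

A customer is sampled with probability $\mathcal E(\sigma)/m$. By Wald's identity, one sample therefore costs at most $2m$ queries in expectation, including the queries to customers who are not sampled. The samples are independent, and the vector $v$ has probability $D(v)c_\sigma(v)/\mathcal E(\sigma)$. Thus $c_\pi(v)/c_\sigma(v)$ has mean $\mathcal E(\pi)/\mathcal E(\sigma)$ for every order $\pi$.

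After $h$ samples, the stage outputs an order $\sigma'$ that minimizes the empirical mean of $c_\pi/c_\sigma$ among all orders with $c_\pi\le Kc_\sigma$ pointwise. These ratios lie in $[0,K]$. By Hoeffding's lemma, the expected maximum, over these orders, of the true mean minus the empirical mean is at most $K\sqrt{\ln(m!)/(2h)}\le1/K$. Comparing $\sigma'$ to the order of Lemma 3 gives
$$\mathbb E[\mathcal E(\sigma')\mid\sigma]\le\frac K{K-1}\mathcal E+\frac{\mathcal E(\sigma)}K.$$

Start with an arbitrary order, which costs at most $m$, and run $R=\lceil\log_2m\rceil+1$ stages. The final order has expected cost at most $(\frac K{K-1})^2\mathcal E+1/K$ per customer, and we use it for everyone who remains. If the customers run out earlier, all of them are satisfied and we stop, which only lowers the cost. The total is at most
$$2mhR+\big(1+\mathcal O(1/K)\big)n\mathcal E.$$
Since $mhR\in\mathcal O(K^4m^2\ln^2m)\subseteq\mathcal O(n/K)$, the claim follows. □

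**Theorem 12.** *Let $m\to\infty$ and $n\in o(m^3)$. If $n\in\omega(m^2)$, then $\rho\to4$. If $n\in\omega(m^2\log^2m)$, then also $\rho/\rho^*\to4$. For $n=\lceil m^\alpha\rceil$ with fixed $2<\alpha<3$, both $\rho$ and $\rho/\rho^*$ equal $4-\Theta(1/\log^2m)$.*

*Proof.* Since $\mathcal E\ge1$, Theorems 7 and 9 give
$$4-\mathcal O\Big(\frac1{\log^2(m^3/n)}\Big)\le\rho\le4-\frac1{4\ln^2n}+\mathcal O\Big(\frac{m^2}n\Big).$$
This proves the statements on $\rho$. By Theorem 11, $\rho^*\to1$ for $n\in\omega(m^2\log^2m)$. For $n=\lceil m^\alpha\rceil$, the difference $\rho^*-1$ is polynomially small in $m$. □

Algorithm 1 uses no follow-ups, and an algorithm that chooses the customers can choose them at random. Theorems 7 and 9 therefore also give the other two entries of the table in the introduction.

## 6. Conclusion

We asked what a recommendation algorithm loses by serving customers as they happen to arrive. For $m^2\ll n\ll m^3$, the optimal quasi-competitive ratio tends to 4. A simple algorithm attains this ratio without remembering individual customers, and neither follow-ups nor unlimited computation improve the limit. An algorithm that may both choose and keep its customers reaches the ratio $1+o(1)$ once $n\gg m^2\log^2m$.

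The range $n\ge m^3$ remains open. For $n=m^\alpha$ with $\alpha\ge3$, our bounds place the ratio between $1+2^{-\lfloor\alpha\rfloor-1}-o(1)$ and 4. Our planted cover can be detected from triples of books, so extending the lower bound of 4 would need a different construction. We do not know whether any polynomial number of customers allows a constant ratio below 4.

## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal. Optimal Submodular Secretary and Beyond. arXiv:2611.17292, 2026.

[2] J.-Y. Audibert and S. Bubeck. Regret Bounds and Minimax Policies under Partial Monitoring. *Journal of Machine Learning Research*, 11, 2010.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The Nonstochastic Multiarmed Bandit Problem. *SIAM Journal on Computing*, 32, 2002.

[4] P. Austrin and E. Mossel. Approximation Resistant Predicates from Pairwise Independence. *Computational Complexity*, 18, 2009.

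[5] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Improved Recommendation Systems. In *SODA*, 2005.

[6] S. Babu, R. Motwani, K. Munagala, I. Nishizawa, and J. Widom. Adaptive Ordering of Pipelined Stream Filters. In *SIGMOD*, 2004.

[7] A. Bar-Noy, M. Bellare, M. Halldórsson, H. Shachnai, and T. Tamir. On Chromatic Sums and Distributed Resource Allocation. *Information and Computation*, 140, 1998.

[8] N. G. de Bruijn. Carleman's Inequality for Finite Series. *Indagationes Mathematicae*, 25, 1963.

[9] U. Feige, L. Lovász, and P. Tetali. Approximating Min Sum Set Cover. *Algorithmica*, 40, 2004.

[10] V. Feldman. A Complete Characterization of Statistical Query Learning with Applications to Evolvability. *Journal of Computer and System Sciences*, 78, 2012.

[11] V. Feldman, W. Perkins, and S. Vempala. On the Complexity of Random Satisfiability Problems with Planted Solutions. In *STOC*, 2015.

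[12] D. Fotakis, T. Lianeas, G. Piliouras, and S. Skoulakis. Efficient Online Learning of Optimal Rankings: Dimensionality Reduction via Gradient Descent. In *NeurIPS*, 2020.

[13] E. Gergatsouli and C. Tzamos. Online Learning for Min Sum Set Cover and Pandora's Box. In *ICML*, 2022.

[14] H. Kaplan, E. Kushilevitz, and Y. Mansour. Learning with Attribute Costs. In *STOC*, 2005.

[15] G. Nemhauser and L. Wolsey. Best Algorithms for Approximating the Maximum of a Submodular Set Function. *Mathematics of Operations Research*, 3, 1978.

[16] M. Streeter and D. Golovin. An Online Algorithm for Maximizing Submodular Functions. In *NIPS*, 2008.

[17] A. Tajdini, L. Jain, and K. Jamieson. Nearly Minimax Optimal Submodular Maximization with Bandit Feedback. arXiv:2310.18465, 2023.

[18] J. Uitto and R. Wattenhofer. Ignorant vs. Anonymous Recommendations. In *ESA*, 2015.

[19] J. Uitto and R. Wattenhofer. On Competitive Recommendations. *Theoretical Computer Science*, 620, 2016. Preliminary version in *ALT*, 2013.
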